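# A short proof of the second order accuracy of the regenerative block-bootstrap for atomic Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an aperiodic positive recurrent Markov chain with a known atom. Under a Cramér condition and moment conditions, Bertail and Clémençon showed that the regenerative block-bootstrap estimates the distribution of the normalized sample mean with error $O_P(n^{-1})$, and that of the studentized mean with error $O_P(n^{-1}\log n)$. We give a short proof of this theorem, with two misprints in its normalizations corrected. It uses block moments of order 6 and 8 respectively, and a second moment for the first visit to the atom. No Edgeworth expansion or local limit theorem is quoted: one Fourier computation serves for both statistics, and for both the chain and the bootstrap. A separate argument recovers their consistency theorem for chains with a known minorization condition. It assumes second moments, positive variance, a minorizing density bounded below, and a uniformly consistent estimator of the transition density on the small set.

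*Keywords:* Bootstrap, Markov chain, renewal theory, Edgeworth expansion.
**Primary class:** 62G09. **Secondary class:** 62G20, 60J10, 60K05.

## 1 Introduction

### 1.1 Bootstrap methods based on regeneration

The visits of a Markov chain to an atom cut its trajectory into i.i.d. blocks. Datta & McCormick (1993) resampled a fixed number of these blocks. The *regenerative block-bootstrap* (RBB) of Bertail & Clémençon instead draws blocks until the length $n$ of the observed series is exceeded. We refer to their preprint [2] as BC.

The main result of BC, their Theorem 3.1, assumes Cramér and block moment conditions. It bounds the error of the RBB by $O_P(n^{-1})$ for the normalized mean and by $O_P(n^{-1}\log n)$ for the studentized mean. We prove both bounds under slightly weaker hypotheses, after correcting two misprints (Remark 3.2). The journal version of [2] states the rate without a logarithm; we make no claim about that refinement. We also reprove their Theorem 4.3, on the consistency of the approximate procedure (ARBB) for chains with a small set.

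### 1.2 On the proof of second order accuracy

The only proof we know of rests on the Edgeworth expansions of Malinovskii (1987) and Bertail & Clémençon (2004). These are obtained by fixing the number of blocks, applying non-uniform local expansions for random vectors with a lattice component, and summing over the number of blocks. See Bolthausen (1980) and Hipp (1985) for earlier work, and Malinovskii (2024) for a survey of this technique. The expansions must then be carried over to the bootstrap law, which is discrete and so never satisfies Cramér's condition.

Three observations allow us to dispense with this work.

- Given their total length $m$, the complete blocks form a renewal process conditioned to hit $m$. The characteristic function of their sum is, up to normalization, a single Fourier coefficient of $1/(1-F)$, where $F$ is the joint characteristic function of one block. The number of blocks need never be fixed.
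- Up to the permitted error, the event that the studentized mean is at most $x$ concerns an ordinary sum whose summands depend on $x$. No second expansion is needed.
- Only frequencies up to $\sqrt n$ are used. On that range the empirical characteristic function is uniformly close to the true one, so the same proposition covers the bootstrap.

Each device has a history. Fourier analysis of $1/(1-F)$ after removal of its singular part is classical in renewal theory; see Stone (1965), and Carlsson & Wainger (1982) and Keener (1990) for multivariate renewal expansions. Linearizing a random denominator is familiar for self-normalized sums; see Jing, Shao & Wang (2003). The treatment of the empirical characteristic function follows the i.i.d. bootstrap theory of Singh (1981) and Babu & Singh (1984). The expansions we arrive at are those of BC. Our contribution is the short derivation, uniform in the block law.

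### 1.3 Outline

Section 2 fixes notation and states two classical inequalities. Section 3 describes the RBB and states the main theorem, and Section 4 does the same for the ARBB. The two proofs, which are independent of each other, are in Section 5.

## 2 Theoretical background

### 2.1 Notation and definitions

Throughout, $X$ is an aperiodic, irreducible, positive recurrent chain with initial law $\nu$ and invariant law $\mu$, and $f$ is a $\mu$-integrable function. The standard normal distribution function and density are $\Phi$ and $\varphi$.

Let $A$ be an accessible atom, reached almost surely, and let $\tau_A=\tau_A(1)<\tau_A(2)<\cdots$ be the positive times at which it is visited. The blocks $\mathcal B_j=(X_{\tau_A(j)+1},\dots,X_{\tau_A(j+1)})$ are i.i.d. and independent of $\tau_A$. Write $L_j$ for the length of $\mathcal B_j$ and $f(\mathcal B_j)$ for the sum of $f$ over it. By aperiodicity, the possible values of $L_1$ have greatest common divisor 1. By Kac's formula, $Ef(\mathcal B_1)=\mu(f)EL_1$. The asymptotic variance is
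$$\sigma_f^2=E\{f(\mathcal B_1)-\mu(f)L_1\}^2/EL_1 .$$
If $N$ blocks are complete at time $n$, set
$$n_A=\sum_{j\le N}L_j,\qquad \mu_n=\frac1{n_A}\sum_{j\le N}f(\mathcal B_j),\qquad \sigma_n^2=\frac1{n_A}\sum_{j\le N}\{f(\mathcal B_j)-\mu_nL_j\}^2 .$$
Ratios with zero denominator are set to zero.

### 2.2 Renewal-reward sums

A *block law* is the law of a pair $(\xi,L)\in\mathbb R\times\{1,2,\dots\}$ with $E\xi=0$ and $E\xi^2=EL=:\alpha<\infty$. Its characteristic function is $F(t,\theta)=Ee^{it\xi+i\theta L}$.

Take i.i.d. copies $(\xi_j,L_j)$ and an independent integer delay $\tau\ge0$. Let $T_k=L_1+\dots+L_k$, and let $N$ be the number of $k\ge1$ with $\tau+T_k\le n$. For a function $g$ of $(\xi,L)$ write $Z[g]=\sum_{j\le N}g(\xi_j,L_j)$. Put $Z=Z[\xi]$, $M=Z[L]$ and
$$V=\sum_{j\le N}\Big(\xi_j-\frac ZM L_j\Big)^2=Z[\xi^2]-2\frac ZM Z[\xi L]+\frac{Z^2}{M^2}Z[L^2]. \tag{1}$$
The two *roots* are $R^U=Z/\sqrt M$ and $R^S=Z/\sqrt V$.

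The chain corresponds to the delay $\tau_A$ and the block law $Q$ of $(\xi_j,L_j)$ with $\xi_j=\{f(\mathcal B_j)-\mu(f)L_j\}/\sigma_f$. Its roots are
$$n_A^{1/2}(\mu_n-\mu(f))/\sigma_f\qquad\text{and}\qquad n_A^{1/2}(\mu_n-\mu(f))/\sigma_n .$$
Their distribution functions are denoted by $H_\nu^U$ and $H_\nu^S$.

### 2.3 Two classical inequalities

*Esseen's inequality* (Petrov (1975), Chapter V, §1). Let $H$ be a distribution function, and let $G$ be differentiable and of bounded variation, with $G(-\infty)=0$ and $G(\infty)=1$. If $e$ is the difference of their Fourier–Stieltjes transforms, then for all $K>0$, with an absolute constant $C$,
$$\sup|H-G|\le C\int_{-K}^{K}\frac{|e(t)|}{|t|}\,dt+C\,\frac{\sup|G'|}{K}. \tag{2}$$

*The Fuk–Nagaev inequality.* If $Y_1,Y_2,\dots$ are i.i.d. and centered with $EY_1^4\le B$, then for all $y>0$, with $C$ depending only on $B$,
$$P\Big(\max_{k\le n}|Y_1+\dots+Y_k|\ge y\Big)\le Cny^{-4}+Ce^{-y^2/(Cn)}. \tag{3}$$
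This is Corollary 1.8 of Nagaev (1979) combined with Etemadi's maximal inequality (Billingsley (1995), Theorem 22.5).

## 3 Bootstrapping Markov chains with an atom

### 3.1 The regenerative block-bootstrap algorithm

1. Extract the complete blocks $\mathcal B_1,\dots,\mathcal B_N$ from $X_1,\dots,X_n$.
2. Draw from them uniformly, with replacement, until the total length exceeds $n$. Discard the last block drawn.
3. From the retained blocks compute the analogues $n_A^*,\mu_n^*,\sigma_n^*$ of $n_A,\mu_n,\sigma_n$.

With $P^*$ denoting probability given the data, set
$$H^U_{RBB}(x)=P^*\big(n_A^{*1/2}(\mu_n^*-\mu_n)/\sigma_n\le x\big),\qquad H^S_{RBB}(x)=P^*\big(n_A^{*1/2}(\mu_n^*-\mu_n)/\sigma_n^*\le x\big).$$
This is the model of §2.2 with no delay. Its block law $\widehat Q_n$ is the empirical law of the pairs
$$(a_n\xi_j-b_nL_j,\;L_j),\quad j\le N,\qquad\text{where } a_n=\frac{\sigma_f}{\sigma_n},\quad b_n=\frac{\mu_n-\mu(f)}{\sigma_n}. \tag{4}$$

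### 3.2 Main asymptotic result

**Theorem 3.1** *Let $X$ be aperiodic and positive recurrent with an accessible atom $A$. Suppose that*

*(i) $\limsup_{|t|\to\infty}\big|E_A\exp\big(it\sum_{k=1}^{\tau_A}\{f(X_k)-\mu(f)\}\big)\big|<1$;*

*(ii) $\sigma_f^2>0$;*

*(iii) $E_A\tau_A^s<\infty$ and $E_A\big(\sum_{k=1}^{\tau_A}|f(X_k)|\big)^s<\infty$;*

*(iv) $E_\nu\tau_A^2<\infty$.*

*If $s=6$, then*
$$\sup_x|H^U_{RBB}(x)-H^U_\nu(x)|=O_{P_\nu}(n^{-1}),$$
*and this remains true if $n_A^*$ is replaced by $n_A$ in the factor $n_A^{*1/2}$. If $s=8$, then*
$$\sup_x|H^S_{RBB}(x)-H^S_\nu(x)|=O_{P_\nu}(n^{-1}\log n).$$

**Remark 3.1** BC take $s=6+\varepsilon$ and $s=8+\varepsilon$. They also assume $E_A\tau_A>1$ and a moment condition on $f$ over the initial segment. Neither is needed here.

**Remark 3.2** In Theorem 3.1 of BC the bootstrap roots are printed with the factors $n_A^{1/2}\sigma_f^{-1}$ and $n_A^{*-1/2}\sigma_n^{*-1}$. One must read $\sigma_n$ for $\sigma_f$, and $1/2$ for $-1/2$, as in their §4.4.2. Without these corrections both claims are false. The second root would tend to zero, and the first is treated in Remark 5.1.

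## 4 Approximate regenerative block-bootstrap

### 4.1 The algorithm

Suppose now that $X$ has a transition density $p$ and an accessible set $S$ such that $p(x,\cdot)\ge\delta\eta$ for $x\in S$. Here $\delta>0$, and $\eta$ is a probability density vanishing off $S$. Given the trajectory, select each time $i$ with $X_i,X_{i+1}\in S$ independently, with probability $\delta\eta(X_{i+1})/p(X_i,X_{i+1})$. The selected times are the regeneration times of the split chain of Nummelin (1978), which defines $\sigma_f$ as in §2.1.

The ARBB makes the same selection for $i\le n$, with $p$ replaced by an estimate $p_n$ computed from $X_1,\dots,X_{n+1}$ and satisfying the same minorization. It then treats the selected times as visits to an atom. In this section $H_\nu^U,H_\nu^S$ are the distribution functions of the roots computed from the resulting pseudo-blocks. Their bootstrap estimates, conditional on the data and the selected times, are $H^U_{ARBB},H^S_{ARBB}$.

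### 4.2 Asymptotic validity

**Theorem 4.1** *Suppose that $\sigma_f^2>0$, that $\inf_S\eta>0$, and that $\sup_{S\times S}|p_n-p|\to0$ in $P_\nu$-probability. Suppose also that the hitting time $\tau_S\geq 1$ of $S$ is $P_\nu$-a.s. finite, and that*
$$B^2:=\sup_{x\in S}E_x\Big(\sum_{i=1}^{\tau_S}(1+|f(X_i)|)\Big)^2<\infty .$$
*Then $\sup_x|H^U_{ARBB}(x)-H^U_\nu(x)|$ and $\sup_x|H^S_{ARBB}(x)-H^S_\nu(x)|$ tend to zero in $P_\nu$-probability.*

**Remark 4.1** These hypotheses follow from those of Theorem 4.3 of BC, which include fourth moments, Cramér's condition and upper bounds on $p$ and $p_n$. By bounded convergence, the conclusion also holds if one conditions on the data alone.

## 5 Proofs

### 5.1 Proof of Theorem 3.1

We consider sequences $(Q_n)$ of block laws, with $Q_n$ used at horizon $n$, and usually drop the index $n$. Estimates are for large $n$. Constants may depend on the sequence but not on $n$.

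Write $\|\theta\|$ for the distance from $\theta$ to $2\pi\mathbb Z$, and let $1\le K_n\le\sqrt n$. Call $(Q_n)$ *regular up to $K_n$* if $E(\xi^4+L^4)$ stays bounded and, for every $\varepsilon>0$,
$$\liminf_{n\to\infty}\ \inf\big\{|1-F(t,\theta)|:\ |t|\le K_n,\ |t|+\|\theta\|\ge\varepsilon\big\}>0. \tag{5}$$

Let $u_m$ be the probability that $T_k=m$ for some $k$. Let $P^m$ denote probability conditional on this event, with the sums of §2.2 taken over those $k$ blocks, so that $M=m$. Finally put $\beta=E(\xi L)/\alpha$, $\kappa=E(\xi^3-3\xi L)/\alpha$ and
$$G^U_m(x)=\Phi(x)+\frac{\varphi(x)}{\sqrt m}\Big\{\beta-\frac\kappa6(x^2-1)\Big\},\qquad G^S_m(x)=\Phi(x)+\frac{\varphi(x)}{\sqrt m}\Big\{\beta+\frac\kappa6(2x^2+1)\Big\}.$$

#### 5.1.1 The Fourier computation

**Proposition 5.1** *If $(Q_n)$ is regular up to $K_n$, then uniformly in $n/2\le m\le n$ and $x\in\mathbb R$,*
$$\alpha u_m=1+O(n^{-1}),\qquad P^m(R^U\le x)=G^U_m(x)+O\big(K_n^{-1}n^{-1/2}\big).$$

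**Proof.** Set $\psi=(1-F)/\alpha$ and $q=1-e^{i\theta-t^2/2}$.

*Step 1: the singular part of $1/\psi$.* Work on $[-1,1]\times[-\pi,\pi]$ minus the origin, and let $r=|t|+|\theta|^{1/2}$. Write $h\in\mathcal O_k$ if
$$|\partial_t^a\partial_\theta^bh|\le Cr^{k-a-2b}\qquad\text{whenever } a+b\le2.$$
The classes $\mathcal O_k$ decrease as $k$ increases. The product rule gives $\mathcal O_j\mathcal O_k\subset\mathcal O_{j+k}$. The quotient rule gives $1/h\in\mathcal O_{-k}$ whenever $h\in\mathcal O_k$ and $|h|\ge cr^k$.

The monomial $t^a\theta^b$ lies in $\mathcal O_{a+2b}$. For a function with bounded derivatives up to order four, the remainder after the cubic Taylor polynomial lies in $\mathcal O_4$, since its derivative of order $(a,b)$ is $O((|t|+|\theta|)^{4-a-b})$. Modulo $\mathcal O_4$ we may therefore keep only the Taylor monomials with $a+2b\le3$:
$$q=\frac{t^2}2-i\theta+\mathcal O_4,\qquad \psi=\frac{t^2}2-i\theta-\beta(it)(i\theta)-\frac{\kappa+3\beta}6(it)^3+\mathcal O_4 .$$
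Hence $q,\psi\in\mathcal O_2$ and
$$\psi-q=i\beta t\,q-\frac\kappa6(it)^3+\mathcal O_4 . \tag{6}$$

Both $|q|$ and $|\psi|$ are at least $cr^2$. Near the origin this follows from $|t^2/2-i\theta|\ge r^2/6$. Away from the origin it is clear for $q$, and follows from (5) for $\psi$. Thus $1/q,1/\psi\in\mathcal O_{-2}$. Since $\psi-q\in\mathcal O_3$, the last term in the identity
$$\frac1\psi=\frac1q-\frac{\psi-q}{q^2}+\frac{(\psi-q)^2}{q^2\psi}$$
lies in $\mathcal O_0$. So does $t^3/q$. Substituting (6), we obtain
$$D:=\frac1\psi-\frac{1-i\beta t}{q}-\frac\kappa6(it)^3\,\frac{1-q}{q^2}\in\mathcal O_0 . \tag{7}$$

*Step 2: Fourier coefficients.* Define
$$u(t)=\sum_{k\le m}E\big[e^{it(\xi_1+\dots+\xi_k)};\,T_k=m\big].$$
Then $u(0)=u_m$, and $u(t)/u(0)$ is the characteristic function of $Z$ under $P^m$. The $k$th summand is the $m$th Fourier coefficient of $F(t,\cdot)^k$, and that coefficient vanishes for $k>m$. For $0<|t|\le K_n$, the function $F(t,\cdot)$ stays away from 1. Letting $z\uparrow1$ in $\sum_kz^kF^k=1/(1-zF)$ shows that $\alpha u(t)$ is the $m$th Fourier coefficient of $1/\psi(t,\cdot)$.

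With $w=e^{i\theta-t^2/2}$ we have $1/q=\sum_{k\ge0} w^k$ and $(1-q)/q^2=\sum_{k\ge0} kw^k$. The terms subtracted in (7) therefore have, together, the $m$th coefficient
$$g(t)=e^{-mt^2/2}\Big\{1-i\beta t+\frac{m\kappa}6(it)^3\Big\}.$$
This is the Fourier–Stieltjes transform of $y\mapsto G_m^U(y/\sqrt m)$. It satisfies $|g(t)|\le Ce^{-mt^2/4}$ and $|g'(t)|\le C\sqrt m$. For $0<|t|\le1$ we have shown that
$$d(t):=\alpha u(t)-g(t)=\frac1{2\pi}\int_{-\pi}^{\pi}D(t,\theta)e^{-im\theta}\,d\theta .$$

*Step 3: integration by parts.* Let $0<|t|\le1$. Since $D$ is periodic in $\theta$, two integrations by parts and (7) give
$$|d(t)|\le\frac C{m^2}\int_{-\pi}^{\pi}\frac{d\theta}{(t^2+|\theta|)^2}\le\frac C{(mt)^2}.$$
By (7) we also have $|\partial_tD|\le C|\theta|^{-1/2}$ and $|\partial_\theta\partial_tD|\le C|\theta|^{-3/2}$. In the integral for $d'(t)$, integrate by parts once on $|\theta|>1/m$. This gives
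$$|d'(t)|\le C\int_0^{1/m}\theta^{-1/2}d\theta+\frac Cm\Big(\sqrt m+\int_{1/m}^{\pi}\theta^{-3/2}d\theta\Big)\le\frac C{\sqrt m}.$$
As $d=\alpha u-g$ is continuous at zero, $|d(0)|\le|d(m^{-1/2})|+C/m=O(1/m)$. This is the first assertion.

For $1\le|t|\le K_n$, the function $\partial_\theta^2(1/\psi)$ is uniformly bounded, by (5) and the bound on $EL^2$. On that range, therefore, $|u(t)|\le C/m^2$ and $|d(t)|\le C/m^2$.

*Step 4: smoothing.* Put
$$e=\frac u{u(0)}-g=\frac{d-d(0)g}{1+d(0)} .$$
Then $e(0)=0$, and $|e'|\le C/\sqrt m$ on $[-1,1]$. With Step 3, this yields
$$|e(t)|\le C\min\Big\{\frac{|t|}{\sqrt m},\frac1{(mt)^2}\Big\}\quad(|t|\le1),\qquad |e(t)|\le\frac C{m^2}\quad(1\le|t|\le K_n).$$
Splitting at $|t|=m^{-1/2}$ and $|t|=1$ gives $\int_{-K_n}^{K_n}|e(t)/t|\,dt=O(1/m)$. The derivative of $G_m^U(y/\sqrt m)$ is $O(m^{-1/2})$, so (2) completes the proof. ∎

#### 5.1.2 Studentization

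**Proposition 5.2** *If $(Q_n)$ is regular up to $\sqrt n$ and $E(\xi^8+L^8)$ stays bounded, then uniformly in $n/2\le m\le n$ and $x\in\mathbb R$,*
$$P^m(R^S\le x)=G_m^S(x)+O(n^{-1}\log n).$$

**Proof.** For $|x|\ge2\sqrt{\log n}$, the value $G_m^S(x)$ is within $O(n^{-1})$ of its limit 0 or 1 on that side. By monotonicity of the left-hand side, it suffices to treat $|x|\le2\sqrt{\log n}$. Uniformity will follow once the bound is proved along arbitrary sequences $m=m_n$ and $x=x_n$ in these ranges. Put $\varepsilon_n=(n^{-1}\log n)^{1/2}$.

For $g\in\{\xi,\xi^2,\xi L,L^2\}$, the variable $g-L\,Eg/\alpha$ is centered and has bounded fourth moment. Apply (3) to it, with $y$ a large multiple of $n\varepsilon_n$. At most $n$ blocks are involved, and $u_m$ is bounded below by Proposition 5.1. Hence, outside an event of $P^m$-probability $O(n^{-1})$,
$$Z[g]/m=Eg/\alpha+O(\varepsilon_n)\qquad\text{for all four functions } g.$$
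Let $\zeta=(\xi^2-L)/2-\beta\xi$. Outside the same event $Z[\zeta]/m=O(\varepsilon_n)$, and (1) gives
$$V/m=1+2Z[\zeta]/m+O(\varepsilon_n^2),\qquad \sqrt{V/m}=1+Z[\zeta]/m+O(\varepsilon_n^2).$$
Set $h=x/\sqrt m=O(\varepsilon_n)$. Up to $O(n^{-1})$, the probability $P^m(R^S\le x)$ then lies between the two numbers
$$P^m\big(Z[\xi-h\zeta]/\sqrt m\le x\pm C|x|\varepsilon_n^2\big). \tag{8}$$

We have $E\zeta=0$ and $E(\xi\zeta)=\alpha\kappa/2$, so
$$\sigma^2:=E(\xi-h\zeta)^2/\alpha=1-\kappa h+O(h^2).$$
The pair $((\xi-h\zeta)/\sigma,L)$ thus has a block law. Its fourth moments are bounded, and its coefficients are $\beta+O(|h|)$ and $\kappa+O(|h|)$. Its characteristic function differs from $F(t/\sigma,\theta)$ by at most $C|th|$, which tends to zero uniformly for $|t|\le\sqrt n/\log n$. Since $\sigma\to1$, these laws are regular up to $\sqrt n/\log n$.

Proposition 5.1 now evaluates (8), with error $O(\varepsilon_n^2)$, as the expansion $G_m^U$ of the new law at the points
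$$y=\frac{x\pm C|x|\varepsilon_n^2}{\sigma}=x+\frac{\kappa x^2}{2\sqrt m}+O(|x|\varepsilon_n^2).$$
Between $x$ and $y$ we have $\varphi\le C\varphi(x)$, because $|x|\,|y-x|\to0$. Any polynomial times $\varphi$ is bounded. By Taylor's formula, both numbers in (8) therefore equal
$$G_m^U(x)+\frac{\kappa x^2}{2\sqrt m}\varphi(x)+O(\varepsilon_n^2)=G_m^S(x)+O(\varepsilon_n^2).\qquad∎$$

#### 5.1.3 Regularity of the true and empirical laws

**Lemma 5.3** *Assume (i)–(iii) with $s\ge4$. The constant sequence $Q$ is regular up to $\sqrt n$, and so, almost surely, is $(\widehat Q_n)$. The moments of order $s$ of $\widehat Q_n$ almost surely stay bounded.*

**Proof.** We first show that $Q$ satisfies (5) with no upper bound on $|t|$. Otherwise $F(t_k,\theta_k)\to1$ along a sequence with $\theta_k\to\theta\in[-\pi,\pi]$ and $|t_k|+\|\theta_k\|\ge\varepsilon$. Then $e^{it_k\xi}\to e^{-i\theta L}$ in probability.

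If $(t_k)$ is unbounded, pass to a subsequence with $|t_{k+1}-t_k|\to\infty$. Then $Ee^{i(t_{k+1}-t_k)\xi}\to1$, contrary to (i). If $(t_k)$ is bounded, then $F(t,\theta)=1$ at a limit point $(t,\theta)\ne(0,0)$. When $t\neq0$, the relations $F(kt,k\theta)=1$ bring us back to the unbounded case. When $t=0$, we have $\theta L\in2\pi\mathbb Z$ a.s., contrary to aperiodicity.

Turn to $\widehat Q_n$. By the strong law, almost surely $N/n\to1/\alpha$, $a_n\to1$ and $b_n\to0$. The moment bound follows from (4) and the strong law.

Let $\widetilde F_k$ be the empirical characteristic function of $(\xi_j,L_j)_{j\le k}$. We claim that
$$\sup_{|t|\le k,\ \theta\in\mathbb R}|\widetilde F_k(t,\theta)-F(t,\theta)|\to0\quad\text{a.s.} \tag{9}$$
The Lipschitz constants of $\widetilde F_k-F$ are a.s. bounded, so it is enough to work on a grid of fixed mesh $\varepsilon$ in $[-k,k]\times[-\pi,\pi]$. This grid has $O(k)$ points. At each of them, Hoeffding's inequality gives $P(|\widetilde F_k-F|>\varepsilon)\le4e^{-k\varepsilon^2/4}$. The Borel–Cantelli lemma proves (9).

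The characteristic function of $\widehat Q_n$ is $\widetilde F_N(a_nt,\theta-b_nt)$. For large $n$ and all $|t|\le\sqrt n$,
$$|a_nt|\le N,\qquad |a_nt|+\|\theta-b_nt\|\ge\tfrac12(|t|+\|\theta\|).$$
So (5) for $(\widehat Q_n)$ follows from (9) and the first part of the proof. ∎

#### 5.1.4 End of the proof

*Removing the conditioning.* Take a sequence regular up to $\sqrt n$ and a delay with $E\tau^2<\infty$. For $1\le m\le n$, the event $\{M=m\}$ is the disjoint union over $k$ of
$$\{T_k=m\}\cap\{\tau\le n-m<\tau+L_{k+1}\}.$$
The second event is independent of the first $k$ blocks, and its probability does not depend on $k$. Hence, given $M=m$, the complete blocks have law $P^m$. Moreover $P(M=m)\le P(\tau+L>n-m)$, which also holds for $m=0$. Therefore
$$E(n-M)\le\sum_{j\ge1}jP(\tau+L>j)\le E(\tau+L)^2=O(1). \tag{10}$$
In particular $P(M<n/2)=O(n^{-1})$. For $m\ge n/2$, both expansions satisfy $\sup_x|G_m-G_n|\le C(n-m)n^{-3/2}$. Averaging Propositions 5.1 and 5.2 over $m$ gives, uniformly in $x$,
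$$P(R^U\le x)=G_n^U(x)+O(n^{-1}),\qquad P(R^S\le x)=G_n^S(x)+O(n^{-1}\log n), \tag{11}$$
the second under bounded eighth moments.

Suppose $R^U$ is replaced by $Z/\sqrt{n'}$, for a constant $n'\in[n/2,n]$. Given $M=m$, this replaces $x$ by $x\sqrt{n'/m}$. Since $x(G^U_m)'(x)$ is bounded, $G_m^U$ changes by $O(|n'-m|/n)$. By (10), the first estimate in (11) persists with the additional error $O((n-n')/n)$.

*Comparing the expansions.* By Lemma 5.3, (11) applies to the chain and, for almost every trajectory, to the bootstrap. In the latter case the constants are random but finite, which suffices for an $O_{P_\nu}$ bound. It remains to compare the coefficients $\widehat\beta_n,\widehat\kappa_n$ of $\widehat Q_n$ with the coefficients $\beta,\kappa$ of $Q$.

By (4), $\widehat\beta_n$ and $\widehat\kappa_n$ are functions of the averages $N^{-1}\sum_{j\le N}\xi_j^aL_j^b$ with $a+b\le3$. These functions are smooth near the true moments, where they take the values $\beta$ and $\kappa$. Since $s\ge6$, the summands have finite variance. Since $N\le n$ and $N/n\to1/\alpha$, Kolmogorov's maximal inequality puts each average within $O_{P_\nu}(n^{-1/2})$ of the true moment. Thus
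$$|\widehat\beta_n-\beta|+|\widehat\kappa_n-\kappa|=O_{P_\nu}(n^{-1/2}).$$
The coefficients enter (11) multiplied by $n^{-1/2}$, so both bounds of the theorem follow. For the variant with $n_A^{1/2}$, the bootstrap root is $R^U\sqrt{n_A/M}$. Given $M=m$, this replaces $x$ by $x\sqrt{m/n_A}$, and the rescaling argument above again gives an additional error $O((n-n_A)/n)$. This is $O_{P_\nu}(n^{-1})$ by (10) applied to the chain. ∎

**Remark 5.1** With $\sigma_f$ in place of $\sigma_n$, the bootstrap distribution function would be $H^U_{RBB}(a_nx)$. By (11), this adds $(a_n-1)x\varphi(x)+O_{P_\nu}(n^{-1})$ to the error. By (1), $a_n^{-2}=1+2Z[\zeta]/n+O_{P_\nu}(n^{-1})$, and $Z[\zeta]/\sqrt n$ is asymptotically normal with variance $E\zeta^2/\alpha$. This variance is positive, since $\zeta=0$ would confine $\xi$ to a countable set, contrary to (i). The error would thus be of exact order $n^{-1/2}$.

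### 5.2 Proof of Theorem 4.1

The following lemma is the classical Doeblin–Anscombe argument, which BC also use.

**Lemma 5.4** *Suppose that $\xi^2+L^2$ is uniformly integrable under the block laws $Q_n$, and that the delay is a fixed finite random variable. Then $Z/\sqrt n$, $R^U$ and $R^S$ converge in law to $\mathcal N(0,1)$.*

**Proof.** Let $k_n=\lfloor n/\alpha\rfloor$. Chebyshev's inequality gives $N-k_n=o_P(n)$. Kolmogorov's inequality then gives $Z-\sum_{j\le k_n}\xi_j=o_P(\sqrt n)$, and Lindeberg's theorem settles $Z/\sqrt n$. For $g=L,\xi^2,L^2$, the weak law for uniformly integrable arrays and the monotonicity of the partial sums give $Z[g]/n-Eg/\alpha\to0$ in probability. By (1) and the Cauchy–Schwarz inequality, $M/n\to1$ and $V/n\to1$ in probability. ∎

As in BC, we couple the two selections. We then compare them inside longer i.i.d. blocks which both of them refine.

*The coupling.* Let $U_i$ be i.i.d. uniform variables on $(0,1)$, independent of $X$. Put
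$$\rho_i=I\{X_i\in S\}\,\frac{\delta\eta(X_{i+1})}{p(X_i,X_{i+1})},\qquad J_i=\max(U_i/\rho_i,\,1/2),$$
with $J_i=\infty$ if $\rho_i=0$. The true selection is $U_i\le\rho_i$, and the approximate one is $U_i\le\rho_i\,(p/p_n)(X_i,X_{i+1})$. When $\rho_i>0$, the pair $(X_i,X_{i+1})$ lies in $S\times S$, where $p\ge\delta\inf_S\eta$. Fix $\varepsilon\in(0,1/2)$. With probability tending to one, the two selections then agree at every $i\le n$ with $|J_i-1|>\varepsilon$.

*Long blocks.* Call $i$ a *cut* if $J_i=1/2$. Given the past and $X_i\in S$, a cut occurs with probability $\delta/2$, and $X_{i+1}$ then has density $\eta$. The cuts therefore divide $(X_i,J_i)$ into a finite initial segment and i.i.d. *long blocks*. Let $W_0,W_1,\dots$ be the sums of $1+|f|$ over these pieces.

A long block consists of excursions from $S$. The first is conditioned on an event of probability $\delta/2$. For $j\ge1$, the $(j+1)$th is present only if none of the first $j-1$ returns to $S$ was a cut. That event has probability $(1-\delta/2)^{j-1}$ and is decided before the excursion starts. By Minkowski's inequality,
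$$\|W_1\|_2\le B\Big\{(2/\delta)^{1/2}+\sum_{j\ge1}(1-\delta/2)^{(j-1)/2}\Big\}<\infty .$$
In particular $\overline W_n:=\max_{0\le k\le n}W_k=o(\sqrt n)$ almost surely.

*Comparison.* Attach to each true block or pseudo-block $\mathcal B$ its length $L$ and the value $\xi=\{f(\mathcal B)-\mu(f)L\}/\sigma_f$. Let $Z[g]$ and $\widehat Z[g]$ be the sums over complete true blocks and complete pseudo-blocks. Let $E_k$ be the event that the $k$th long block contains a time with $|J_i-1|\le\varepsilon$.

With probability tending to one, both selections contain all cuts up to time $n$, and they coincide in each complete long block for which $E_k$ fails. On the remaining pieces, bound the sum of the squared weights of the sub-blocks by the square of the total weight. For any measurable $g$ with $|g|\le\xi^2+L^2$, this gives
$$|\widehat Z[g]-Z[g]|\le C\sum_{k=1}^nW_k^2I\{E_k\}+C\overline W_n^{\,2}.$$
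On the same event $|\widehat Z[\xi]-Z[\xi]|\le C\overline W_n$, because $\xi$ is additive and only the two end pieces contribute.

A long block is finite and $J_i\ne1$ a.s., so $E[W_1^2;E_1]\to0$ as $\varepsilon\to0$, by dominated convergence. The law of large numbers now yields
$$\widehat Z[g]/n\to Eg/\alpha\ \text{ in probability},\qquad \widehat Z[\xi]-Z[\xi]=o_{P_\nu}(\sqrt n). \tag{12}$$

*Conclusion.* By (12), (1) and Lemma 5.4 applied to the true blocks, $H_\nu^U$ and $H_\nu^S$ converge to $\Phi$.

Every subsequence has a further subsequence along which the first limit in (12) holds almost surely for the countably many functions
$$1,\ \xi,\ L,\ \xi^2,\ \xi L,\ L^2,\qquad (\xi^2+L^2)I\{\xi^2+L^2>K\}\quad(K\in\mathbb N).$$
Along it, the quantities in (4), computed from the pseudo-blocks, satisfy $a_n\to1$ and $b_n\to0$. Hence $\xi^2+L^2$ is uniformly integrable under the bootstrap block laws. By Lemma 5.4, $H^U_{ARBB}$ and $H^S_{ARBB}$ converge to $\Phi$ almost surely along this subsequence. All these limits are uniform in $x$ because $\Phi$ is continuous. The subsequence criterion for convergence in probability completes the proof. ∎
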